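# The Worst-Case Exponent of Hyperband for Algorithm Configuration, With and Without Coin Tosses

Claude

*Autonomous unpublished manuscript*

## Abstract

In time about $n^{1+\omega}$, Structured Procrastination finds a configuration that is within a factor $1+\epsilon$ of the fastest $1/n$ quantile, after capping an $n^{-\omega}$ fraction of its runs. Its authors suspected that no way of estimating runtimes lets Hyperband do as well. We determine the best exponent for a doubling version of Hyperband, in which estimates depend on a configuration's budget and its runtimes on a shared instance sequence, and guarantees must hold at all later times.

Suppose the benchmark runtime is at most $\rho$ times the minimum runtime, where $(1+\epsilon)^{M-1}<\rho<(1+\epsilon)^M$. For deterministic estimates, the infimum of the exponents attainable at every constant confidence level is the root $c>1$ of $c(1-1/c)^M=\omega$. This exceeds $1+\omega$ when $M\ge2$ and grows like $M/\ln M$. If each configuration may instead toss fair coins to put off updating its estimate, Hyperband matches Structured Procrastination up to polylogarithmic factors at any constant confidence level.

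## 1 Introduction

Worst-case guarantees for algorithm configuration began with the Structured Procrastination method of Kleinberg *et al.* [2017]. For a large space of configurations, the method takes a precision $\epsilon$ and a tradeoff parameter $\omega$. For every $n$, after time $\tilde O(n^{1+\omega}\epsilon^{-2}\mathrm{OPT}_{1/n})$, it holds a configuration whose capped mean runtime is within $1+\epsilon$ of the $1/n$-quantile $\mathrm{OPT}_{1/n}$ of mean runtimes. At most an $n^{-\omega}$ fraction of runs is capped. The user does not choose $n$, so the guarantee improves for as long as the method runs.

That paper names Hyperband [Li *et al.*, 2018] as perhaps its closest relative. Hyperband runs successive halving [Karnin *et al.*, 2013; Jamieson and Talwalkar, 2016] on samples of several sizes and compares the winners. To apply it to runtimes, one must supply an *evaluator*, which decides how to spend a configuration's time budget and what estimate to report. Kleinberg *et al.* suspected that every choice leads to an asymptotically worse bound than theirs. We settle this question at the level of the exponent of $n$, for the version of Hyperband specified in Section 2.

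For deterministic evaluators the suspicion is correct, and the loss can be any power of $n$. Let $\kappa_0$ be the minimum runtime, and consider problems with $\mathrm{OPT}_{1/n}\le\rho\kappa_0$, where $(1+\epsilon)^{M-1}<\rho<(1+\epsilon)^M$. Define $c_M>1$ by

$$c_M\,(1-1/c_M)^M=\omega. \tag{1}$$

Every exponent above $c_M$ is attainable. Every exponent below $c_M$ is unattainable at some constant failure probability. We have $c_1=1+\omega<c_2<c_3<\cdots$, and $c_M\sim M/\ln M$ for fixed $\omega$. For example, with $\omega=1$, $\epsilon=0.1$ and $\rho=100$, the exponent is about $17.6$, against $2$ for Structured Procrastination.

For randomized evaluators the suspicion is false up to polylogarithmic factors, at any constant failure probability. Whenever its budget doubles, our evaluator tosses a fair coin, and on tails it repeats its previous estimate unless that estimate has expired. Halving the population exactly offsets the loss of half of the old estimates.

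Both results use the loss-curve model of Li *et al.*, in which the estimate at a given budget does not depend on the bracket that asks for it. This restriction strengthens the positive result. The lower bound needs it, as we show in Section 6.

Later work improved on Structured Procrastination by designing other procedures [Weisz *et al.*, 2018; 2019; 2020; Kleinberg *et al.*, 2019]. AC-Band [Brandt *et al.*, 2023] resembles Hyperband but has a different objective, and Graham and Leyton-Brown [2024] compare with Hyperband experimentally. The analysis of Li *et al.* takes the convergence rate of the estimates as given. We know of no earlier result that optimizes over evaluators. The closest lower bound is Theorem 6.1 of Kleinberg *et al.* [2017], which applies to all procedures and has exponent $1+\omega$. We borrow its device of rare, long runs. Our basic estimator combines the stopping rule of Dagum *et al.* [2000] with capping in the manner of Weisz *et al.* [2018].

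Section 2 defines the model and Section 3 proves the lower bound. Section 4 gives the randomized evaluator. Section 5 shows that the lower bound is tight, and Section 6 considers evaluators that are told more.

## 2 Problem Statement

A problem consists of a sampling distribution over configurations $i$, a distribution $\Gamma$ over (instance, seed) pairs $j$, and runtimes $R(i,j)\in[\kappa_0,\bar\kappa]$. We choose units so that $\kappa_0=1$, and $\log$ is to base 2. Write

$$R(i)=\mathrm E_j[R(i,j)],\qquad R_\theta(i)=\mathrm E_j[\min\{R(i,j),\theta\}],\qquad \mathrm{OPT}_\gamma=\inf\{x:\Pr\nolimits_i(R(i)\le x)\ge\gamma\}.$$

**Definition 2.1** (after Kleinberg *et al.* [2017]) *Configuration $i$ is* $(\epsilon,\delta,\gamma)$-optimal *if some $\theta$ satisfies both $R_\theta(i)\le(1+\epsilon)\mathrm{OPT}_\gamma$ and $\Pr_j(R(i,j)>\theta)\le\delta$.*

As in Structured Procrastination, all configurations share one sequence $j_1,j_2,\ldots$ of independent draws from $\Gamma$. An *evaluator* works on one configuration at a time. It adaptively chooses positions in this sequence and caps, and it observes only the outcomes of those runs. For each *rung* $r=0,1,2,\ldots$ it reports a number $\ell_r(i)$, having used total time at most $2^r$. The number $\ell_r(i)$ is the same whether or not anyone asked for the earlier reports.

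We call an evaluator *deterministic* if it uses no coins, or only coins shared by all configurations. Otherwise it is *randomized*, and each sampled configuration has its own coins. The lower bound assumes nothing about the accuracy of the reports. The evaluators we construct satisfy $\ell_r(i)\to R(i)$ almost surely, as Hyperband's framework asks.

*Hyperband* performs *sweeps* $k=1,2,\ldots$. Sweep $k$ has one *bracket* for each $s=0,\ldots,k$.

- The bracket samples $2^s$ fresh configurations, its *entrants*, and starts at rung $k-s$.
- At rung $r<k$ it ranks its $2^{k-r}$ configurations by $\ell_r$ and keeps the lower half. Ties favor the earlier entrant.
- The configuration that reaches rung $k$ is the bracket's *winner*.

The sweep returns a winner with the smallest $\ell_k$.

This is the scheme described by Kleinberg *et al.* [2017], made anytime by doubling the budget and completed by comparing winners at full budget. The pseudocode of Li *et al.* sizes brackets slightly differently and also has other return rules; we analyze only the version above. Budgets are charged in full, so the first $k$ sweeps take time between $2^k$ and $O(k^22^k)$.

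**Definition 2.2** *Fix $\epsilon\in(0,1]$, $\omega>0$, $\zeta\in(0,1)$ and $\rho>1$. An evaluator* attains exponent $c$ *if there is an $A\ge1$ with the following property. For every real $n\ge2$ and every problem with $\mathrm{OPT}_{1/n}\le\rho$, with probability at least $1-\zeta$, every sweep with $2^k\ge An^c$ returns an $(\epsilon,n^{-\omega},1/n)$-optimal configuration.*

*The evaluator and $A$ may depend on $c,\epsilon,\omega,\zeta,\rho$ and $\bar\kappa$, provided that $\log A=o(\log\bar\kappa)$ as $\bar\kappa\to\infty$.*

One event thus covers all later stopping times, as in the analysis of Structured Procrastination. A guarantee for each sweep separately, with failure probability $\zeta/(2k^2)$, would imply it.

The function $c\mapsto c(1-1/c)^M$ increases from $0$ to $\infty$ on $(1,\infty)$, so (1) defines $c_M$ uniquely.

## 3 Runtime of Deterministic Evaluators

The report $\ell_k$ has two jobs. It picks the answer of sweep $k$, and it screens entrants in later sweeps. These jobs can conflict.

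**Example 3.1** *Configuration $F$ takes time 1, except for rare, very long runs that give it a large mean. Configurations $S$ and $S'$ always take time 3 and 9. A small fraction $\gamma$ of the space consists of copies of $S$, and the rest is divided evenly between $F$ and $S'$. While $F$ looks fastest, it drives $S$ out of the brackets.*

*Suppose that at rung $k$ the evaluator notices the long runs and moves $F$ behind both $S$ and $S'$. Then sweep $k$ is likely to return a copy of $S'$ from a small bracket. This answer is unacceptable for every $\delta<1$. To avoid it, the evaluator must first move $F$ behind $S$ alone, and then wait about $\log(1/\gamma)$ rungs for copies of $S$ to start winning brackets.*

We will force $M$ such waits. First we bound the chance that a rare type wins too soon.

Fix a deterministic evaluator, and let $\sigma$ denote the instance sequence together with any shared coins. A *type* is a runtime function. Given $\sigma$, all configurations of one type receive the same reports. Fix a type $F$ and an integer $a\ge1$. Another type $T$ *leads* at rung $r$ if $\ell_r(T)<\ell_r(F)$. Its *breakthrough* is the first rung $r\ge a$ such that $T$ leads at all of the rungs $r-a,\ldots,r$. If there is no such rung, its breakthrough is $\infty$.

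**Lemma 3.2** *Fix $\sigma$ and integers $t\le k$. Suppose the types other than $F$ have total mass at most $2^{-a-4}$, and none has a breakthrough before rung $t$. If $T\ne F$ has mass $\gamma$, the probability that $T$ wins some bracket of sweep $k$ is at most*

$$(k+1)\,\gamma\,2^{a+1}\max\{2^{k-t},k^2\}+(k+1)^2e^{-k^2/24}.$$

**Proof:** Number a bracket's entrants in sampling order. Call the bracket *typical* if, for each power of two $P\in[k^2,2^k]$, at most $P/4$ of the entrants numbered at most $2^{a+1}P$ have a type other than $F$. The expected count is at most $P/8$. By a Chernoff bound, the bracket is atypical with probability at most $(k+1)e^{-k^2/24}$.

Consider a typical bracket. Write $P_r=2^{k-r}$, and let $r'$ be its first rung with $r'\ge t$ or $P_{r'}<k^2$. We claim that on arrival at any rung $r\le r'$, each surviving configuration of a type $U\ne F$ has number at most $2^{d+1}P_r$. Here $d$ is the number of consecutive rungs immediately before $r$ at which $U$ led.

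At the bracket's first rung all numbers are at most $P_r$, so the claim holds. Suppose it holds at $r<r'$. There has been no breakthrough, so $d\le a$ for every type. By typicality, at least $3P_r/4$ survivors have type $F$, and so do at least $3P_r/4$ of the first $P_r$ entrants. Copies of $F$ always tie with each other, so they are discarded latest first. Hence at least $3P_r/4$ surviving copies of $F$ have numbers at most $P_r$.

If $U$ does not lead at rung $r$, a copy of $U$ numbered above $P_r$ ranks behind all of these and is discarded. The remaining copies have numbers at most $P_r=2P_{r+1}$. If $U$ does lead, its bound becomes $2^{d+1}P_r=2^{d+2}P_{r+1}$. This proves the claim.

At rung $r'$, either the bracket has just started or $d\le a$ for every type. A winner of type $T$ must therefore be among the first $2^{a+1}\max\{2^{k-t},k^2\}$ entrants. A union bound over these entrants and the $k+1$ brackets finishes the proof. ∎

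**Theorem 3.3** *Let $M\ge1$ be an integer, $\rho>(1+\epsilon)^{M-1}$, and $c<c_M$. There is a $\zeta_0>0$, depending only on $c$, $\omega$ and $M$, such that no deterministic evaluator attains exponent $c$ with $\zeta\le\zeta_0$.*

**Proof:** Increasing $c$ if necessary, assume $1<c<c_M$. Choose $\nu\in(0,1/c)$ with

$$c(1-\nu)^M<\omega. \tag{2}$$

Put $\tau=\omega(1/c-\nu)/4$ and $\zeta_0=\min\{\tau,1\}/(120M)$. Suppose that a deterministic evaluator attains exponent $c$ with $\zeta\le\zeta_0$.

Let $L$ be large, and set $\delta=2^{-\omega L}$ and $\bar\kappa=\rho/\delta$. Asymptotic notation below refers to $L\to\infty$. In particular, $\log A=o(L)$. Define

$$a=\lceil c+\log A\rceil,\qquad K_0=\omega L-3,\qquad K_1=\lceil cL+\log A\rceil .$$

Choose $v>1+\epsilon$ with $v^{M-1}\le\rho$. For $0\le m<M$, type $S_m$ always takes time $v^m$. Type $F$ takes time $\bar\kappa$ on a set of *hard* instances of probability $2\delta$, and time 1 elsewhere. Two facts follow from Definition 2.1.

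- If $\mathrm{OPT}_\gamma\le v^{m-1}$, then $S_m$ is not $(\epsilon,\delta',\gamma)$-optimal for any $\delta'<1$.
- If $\mathrm{OPT}_\gamma\le\rho$, then $F$ is not $(\epsilon,\delta,\gamma)$-optimal. Its cap would have to be at least $\bar\kappa$, and $R(F)>2\rho$.

Let $r_m$ be the breakthrough of $S_m$. It is a function of $\sigma$ alone, and does not depend on the masses that a problem gives to the types. We use several such problems to restrict its distribution.

*Step 1: breakthroughs come after $K_0$.* Up to rung $\lfloor K_0\rfloor$, the evaluation of $S_0$ makes at most $1/(8\delta)$ runs with cap at least 1. The positions it chooses are independent of the instances, because the outcomes of its runs are. With probability at least $3/4$, none of these runs is on a hard instance. In that case $\ell_r(F)=\ell_r(S_0)$ for all $r\le K_0$.

For $m\ge1$, suppose $\sigma$ has $\ell_r(S_m)<\ell_r(S_0)$ for some $r\ge a$. Give $S_0$ and $S_m$ mass $1/2$ each. Sweep $r$ returns $S_m$ whenever its one-entrant bracket samples $S_m$. This violates the guarantee for $n=2$, so such $\sigma$ have probability at most $2\zeta$.

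Outside these events, no $S_m$ leads at any rung in $[a,K_0]$. Thus, except with probability $1/4+2(M-1)\zeta$,

$$r_m>K_0\quad\text{for all } m. \tag{3}$$

*Step 2: consecutive breakthroughs are far apart.* For each integer $k\in[K_0,K_1]$, choose a multiple $g(k)$ of $\tau L$ in $[\nu k+\tau L,\ \nu k+2\tau L]$. For large $L$,

$$c\,g(k)+\log A\ \le\ k-(1-c\nu)(k-\omega L/2)+o(L)\ \le\ k.$$

So the guarantee for $n=2^{g(k)}$ covers sweep $k$. Also $g(k)\le k/c\le2L$, so $g$ takes at most $2/\tau$ values.

Fix one such value $g$ and an $m\le M-2$. Consider the event

$$k:=r_{m+1}\in[K_0,K_1],\qquad g(k)=g,\qquad r_m\ge(1-\nu)k. \tag{4}$$

Give $S_m$ mass $2^{-g}$, give $S_{m+1}$ mass $2^{-a-5}$, and give the rest to $F$. Then $\mathrm{OPT}_{2^{-g}}=v^m$, and for large $L$ the mass outside $F$ is at most $2^{-a-4}$. Condition on any $\sigma$ satisfying (4). By Lemma 3.2 with $t=\min\{r_m,k\}$, type $S_m$ wins a bracket of sweep $k$ with probability at most

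$$2^{-g+\nu k+o(L)}+o(1)=o(1).$$

The bracket with $2^a$ entrants contains a copy of $S_{m+1}$ and no copy of $S_m$ with probability at least $1-e^{-1/32}-o(1)$. Since $S_{m+1}$ leads at rungs $k-a,\ldots,k$, it then wins this bracket and beats every winner of type $F$. For large $L$, sweep $k$ therefore returns $S_{m+1}$ with conditional probability at least $1/40$, violating the guarantee. Hence (4) has probability at most $40\zeta$.

Take a union bound over $g$ and $m$. Except with probability $80M\zeta/\tau$, for every $m\le M-2$,

$$r_{m+1}\in[K_0,K_1]\ \Longrightarrow\ r_m<(1-\nu)\,r_{m+1}. \tag{5}$$

*Step 3: the last breakthrough comes early.* Give $S_{M-1}$ mass $2^{-L}$ and give the rest to $F$. The guarantee for $n=2^L$ requires sweep $K_1$ to return $S_{M-1}$. If $r_{M-1}\ge(1-\nu)K_1$, Lemma 3.2 bounds the conditional probability of this by $2^{-L+\nu cL+o(L)}+o(1)=o(1)$. So, except with probability $2\zeta$,

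$$r_{M-1}<(1-\nu)K_1. \tag{6}$$

The exceptional probabilities total at most $1/4+2M\zeta+80M\zeta/\tau<1$. Some $\sigma$ therefore satisfies (3), (5) and (6). Starting from (6) and applying (5) repeatedly gives

$$\omega L-3<r_0<(1-\nu)^MK_1=c(1-\nu)^ML+o(L),$$

which contradicts (2). ∎

Taking $M=2$ and $1+\omega<c<c_2$ shows that the loss is polynomial as soon as $\rho>1+\epsilon$, for all $\zeta$ below a constant depending only on $\omega$. Since $c_M\to\infty$, no single exponent works for all $\rho$ and $\zeta$.

## 4 The Case of Randomized Evaluators

In Section 3 all copies of $F$ change rank together. Private coins let some copies keep a favorable estimate while others give it up.

We first define basic estimates, with a parameter $\eta\in(0,1/2]$. For $0\le u\le k$, let

$$W_u=2^{u-1},\qquad \Lambda_k=k+3+\ln(1/\zeta),\qquad \theta_{k,u}=\frac{\eta^22^u}{40\Lambda_k}.$$

In *stage* $u$ we run configuration $i$ on $j_1,j_2,\ldots$ with cap $\theta_{u,u}$, stopping when the stage has used time $W_u$. If $J_u(i)$ runs were begun, we set

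$$E_u(i)=\max\{1,\ W_u/J_u(i)\}.$$

Stages $0,\ldots,r$ together take less than $2^r$ time. By the strong law of large numbers, $E_u(i)\to R(i)$ almost surely.

Algorithm 1 reports one of these estimates at each rung. The inequality in its test sets an expiry date for old estimates.

> **Algorithm 1: Evaluating configuration $i$ with postponed updates**
>
> **require:** $\epsilon$, $\omega$, $\zeta$
>
> 1. Set $\eta:=\sqrt{1+\epsilon}-1$ and $u:=0$. Perform stage 0 and report $\ell_0(i):=E_0(i)$.
> 2. **for** $r=1,2,\ldots$ **do**
>    - Perform stage $r$ and toss a fair coin.
>    - **if** the coin shows heads, **or** $2^{\omega(r-u)}>\epsilon^22^u/E_u(i)$, **then** set $u:=r$.
>    - Report $\ell_r(i):=E_u(i)$.

For the analysis, fix a problem and $n\ge2$, and put $x=(1+\eta)\mathrm{OPT}_{1/n}$. Call $i$ an *anchor* if $E_u(i)\le x$ for all $u$.

**Definition 4.1** *An execution is* clean *if*

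*(a) the anchors have sampling mass at least $1/(2n)$; and*

*(b) every configuration $i$ sampled in a sweep $k$ satisfies $R_{\theta_{k,u}}(i)\le(1+\eta)E_u(i)$ for all $u\le k$.*

**Lemma 4.2** *For any $\eta\in(0,1/2]$, the execution is clean with probability at least $1-\zeta/2$.*

**Proof:** We use two Chernoff bounds for a sum $Y$ of independent variables in $[0,\theta]$:

$$\Pr(Y\ge(1+\eta)\mu)\le e^{-\eta^2\mu/(3\theta)}\ \text{ if }\mu\ge\mathrm EY,\qquad \Pr(Y\le\mathrm EY-t)\le e^{-t^2/(2\theta\,\mathrm EY)}.$$

For (a), suppose $E_u(i)>(1+\eta)R(i)$. Then the first $\lfloor W_u/((1+\eta)R(i))\rfloor$ capped runtimes sum to at least $W_u$, although their expected sum is at most $W_u/(1+\eta)$. This has probability at most $\exp(-\eta^2W_u/(6\theta_{u,u}))\le e^{-\Lambda_u}$, and these bounds sum to less than $\zeta/8$. The configurations with $R(i)\le\mathrm{OPT}_{1/n}$ have mass at least $1/n$. By Markov's inequality, at least half of their mass consists of anchors, except with probability $\zeta/4$.

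For (b), write $\theta=\theta_{k,u}\le\theta_{u,u}$ and suppose $R_\theta(i)>(1+\eta)E_u(i)$. Then the first $\lfloor(1+\eta)W_u/R_\theta(i)\rfloor$ runtimes, capped at $\theta$, sum to less than $W_u$. Their expected sum $\mu$ is at least $(1+\eta)W_u-\theta\ge(1+\eta/2)W_u$, so $(\mu-W_u)^2/\mu\ge\eta^2W_u/5$. The event thus has probability at most $\exp(-\eta^2W_u/(10\theta))=e^{-2\Lambda_k}$. Sweep $k$ samples fewer than $2^{k+1}$ configurations, independently of the instances, and $\sum_k(k+1)2^{k+1}e^{-2\Lambda_k}<\zeta/4$. ∎

Now consider Algorithm 1. Fix a sweep $k$ and let

$$y=(\epsilon^22^k/x)^{1/(1+\omega)}\le 2^k.$$

At rung $r$, call a configuration *low* if $\ell_r(i)\le x$. Call it *young* if the stage $u$ that it reports satisfies $2^{k-u}\le y$. A low, young configuration has

$$\epsilon^22^u/E_u(i)\ \ge\ y^\omega\ \ge\ 2^{\omega(k-u)}, \tag{7}$$

so its estimate does not expire during the sweep. It remains low whenever its next coin shows tails.

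Halving may discard every anchor. The next lemma shows that the winner still has a constant chance of being low.

**Lemma 4.3** *Fix the instance sequence and the entrants of a bracket with $2\le2^s\le y/(200k)$. If some entrant is an anchor, the winner is low at rung $k$ with probability at least $0.134$ over the coins.*

**Proof:** Write $P_r=2^{k-r}$. For $k-s\le r<k$, let $h_r$ be the fraction of the $P_{r+1}$ survivors of rung $r$ that are not low at rung $r$. Let $r^*$ be the first rung with $h_r=0$. While $h_r>0$, every low configuration survives, including the anchor. Only one configuration survives rung $k-1$, so $r^*\le k-1$. Define

$$Z_r=1\ \text{ for } r\le r^*,\qquad Z_r=1-h_r^2\ \text{ for } r\ge r^*.$$

Then $Z_{k-s}=1$, and $Z_{k-1}$ indicates whether the winner is low at rung $k-1$.

Imagine that all entrants toss their coins, even after being discarded. Let $\alpha_r$ be the number that are not young at rung $r$, divided by $P_{r+1}$. An entrant that is not young has just tossed more than $\log y-(k-r)$ consecutive tails, which has probability at most $2^{k-r}/y$. Therefore

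$$\mathrm E[\alpha_r]\le2^{s+1}/y. \tag{8}$$

Condition on the coins through a rung $r$ with $r^*\le r\le k-2$, and put $P=P_{r+1}$. Let $(1-h)P$ be the number of survivors that are both low and young, so that $h_r\le h\le\min\{1,h_r+\alpha_r\}$. By (7), at least $X$ configurations are low at rung $r+1$, where $X\sim\mathrm{Bin}((1-h)P,1/2)$. That rung keeps $P/2$ configurations and takes the low ones first. Hence $h_{r+1}\le\max\{0,1-2X/P\}$, and

$$\mathrm E[h_{r+1}^2]\ \le\ \mathrm E[(1-2X/P)^2]\ =\ h^2+\frac{1-h}{P}\ \le\ h^2+\frac{1-h^2}{P}.$$

Since $h^2\le h_r^2+2\alpha_r$, we obtain

$$\mathrm E[Z_{r+1}\mid\text{coins through rung } r]\ \ge\ (1-1/P_{r+1})\,Z_r-2\alpha_r .$$

This also holds when $r<r^*$, because then $Z_{r+1}=1$.

Iterate this inequality using (8), and subtract a further $\mathrm E[\alpha_{k-1}]$ for the chance that the winner is not young. The winner is both low and young at rung $k-1$ with probability at least

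$$\prod_{m\ge1}(1-2^{-m})-\frac{4s2^s}{y}\ \ge\ 0.288-0.02=0.268 .$$

Its last coin shows tails with probability $1/2$. ∎

**Theorem 4.4** *There is a constant $C$, depending only on $\omega$, such that Hyperband with Algorithm 1 has the following property. For every problem and every $n\ge2$, with probability at least $1-\zeta$, every sweep $k$ with*

$$2^k\ \ge\ \Big(\frac{2k}{\zeta}\Big)^{C}\,\frac{n^{1+\omega}}{\epsilon^2}\,\mathrm{OPT}_{1/n}$$

*returns an $(\epsilon,n^{-\omega},1/n)$-optimal configuration. In particular, Algorithm 1 attains every exponent $c>1+\omega$, for every $\rho$ and $\zeta$.*

**Proof:** Since $x\le2\,\mathrm{OPT}_{1/n}$, a large enough $C$ ensures that each such sweep has

$$y\ \ge\ n\cdot\max\big\{3200k\,(4k^2/\zeta)^6,\ (375\Lambda_k)^{1/\omega}\big\}. \tag{9}$$

Condition on an instance sequence satisfying Definition 4.1(a). At least $6\log(4k^2/\zeta)$ brackets have $8n\le2^s\le y/(200k)$. Each contains an anchor with probability at least $1-e^{-4}$. By Lemma 4.3, each has a low winner with probability at least $1/8$. The brackets are conditionally independent and $(7/8)^6<1/2$, so all of them fail with probability at most $\zeta/(4k^2)$. Summing over $k$ and using Lemma 4.2, with probability at least $1-\zeta$ the execution is clean and every such sweep has a low winner.

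On this event, the returned configuration $i$ reports $E_u(i)\le x$ for some $u\le k$. Let $q=\epsilon^22^u/E_u(i)$, so that $q\,2^{k-u}\ge y^{1+\omega}$. Either $u=k$, or the estimate has not expired and $2^{k-u}\le q^{1/\omega}$. In both cases $q\ge y^\omega$.

With $\theta=\theta_{k,u}$, cleanness gives

$$R_\theta(i)\le(1+\eta)E_u(i)\le(1+\epsilon)\mathrm{OPT}_{1/n}.$$

By Markov's inequality, $\eta\ge0.4\epsilon$ and (9),

$$\Pr_j(R(i,j)>\theta)\ \le\ \frac{(1+\eta)E_u(i)}{\theta}\ \le\ \frac{60\Lambda_k\epsilon^2}{\eta^2q}\ \le\ \frac{375\Lambda_k}{y^\omega}\ \le\ n^{-\omega}.$$

For the last assertion, $2^k\ge An^c$ implies $n^{1+\omega}\le2^{k(1+\omega)/c}$ and $k\ge\log A$. When $\mathrm{OPT}_{1/n}\le\rho$ and $A$ is large enough, these imply the theorem's condition on $k$. ∎

Algorithm 1 does not need to know $n$, $\rho$ or $\bar\kappa$. Its bound is polynomial in $1/\zeta$, whereas that of Structured Procrastination is polylogarithmic in $1/\zeta$.

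## 5 Optimality of the Deterministic Exponent

The proof of Theorem 3.3 suggests the best deterministic strategy: let an estimate rise by a factor of nearly $1+\epsilon$, and then make it wait.

**Theorem 5.1** *Let $M\ge1$ be an integer, $\rho<(1+\epsilon)^M$, and $c>c_M$. For every $\zeta\in(0,1)$, an evaluator that uses no coins attains exponent $c$.*

**Proof:** Choose $\nu\in(1/c,1)$ with $c(1-\nu)^M>\omega$. Choose $\eta\in(0,1/2]$ so small that $w=(1+\epsilon)/(1+\eta)^2$ satisfies $w^M>(1+\eta)\rho$. In particular $w>1$. Using the stages of Section 4 with this $\eta$, report

$$\ell_r(i)=\min\Big(\{E_r(i)\}\cup\{w\,\ell_u(i):(1-\nu)r\le u<r\}\Big).$$

Unrolling the recursion shows that

$$\ell_r(i)=w^tE_u(i)\quad\text{for some integers } t\ge0 \text{ and } u\in[(1-\nu)^tr,\ r]. \tag{10}$$

These reports converge to $R(i)$. Indeed, $\ell_r(i)\le E_r(i)$ keeps $t$ bounded, so $u\to\infty$ with $r$.

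Consider a sweep with $2^k\ge An^c$, and its bracket with $s=\lfloor\nu k\rfloor$. Given Definition 4.1(a), this bracket lacks an anchor with probability at most

$$\exp(-2^s/(2n))\le\exp\big(-2^{(\nu-1/c)k-2}\big).$$

For large $A$, these probabilities sum to at most $\zeta/2$ over $k\ge\log A$. So with probability at least $1-\zeta$, the execution is clean and all these brackets contain anchors. Assume this event.

An anchor reports at most $x=(1+\eta)\mathrm{OPT}_{1/n}$ at every rung. Either it wins its bracket, or it is discarded at a rung $u\ge(1-\nu)k$, where the eventual winner also reports at most $x$. In both cases the winner has $\ell_k\le wx$. The returned configuration $i$ therefore satisfies

$$\ell_k(i)\le wx\le w(1+\eta)\rho<w^{M+1}.$$

Since every $E_u(i)\ge1$, equation (10) holds at $r=k$ with $t\le M$. Thus $E_u(i)\le wx$ for some $u\ge(1-\nu)^Mk$. With $\theta=\theta_{k,u}$, cleanness gives $R_\theta(i)\le(1+\eta)wx=(1+\epsilon)\mathrm{OPT}_{1/n}$. By Markov's inequality,

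$$\Pr_j(R(i,j)>\theta)\ \le\ \frac{80\rho\Lambda_k}{\eta^2}\,2^{-(1-\nu)^Mk}\ \le\ 2^{-\omega k/c}\ \le\ n^{-\omega}.$$

The middle inequality holds for all $k\ge\log A$ once $A$ is large enough, because $(1-\nu)^M>\omega/c$. ∎

When $(1+\epsilon)^{M-1}<\rho<(1+\epsilon)^M$, Theorems 3.3 and 5.1 show that $c_M$ is exactly the infimum of the exponents that deterministic evaluators attain for every $\zeta$. At the boundary $\rho=(1+\epsilon)^M$, they place this infimum between $c_M$ and $c_{M+1}$.

## 6 Extension to Evaluators That Know the Entry Rung

An implementation could leave the loss-curve model by telling the evaluator the rung at which each configuration entered its bracket. Theorem 3.3 does not cover this variant, and the extra information can replace the coins.

**Theorem 6.1** *If the evaluator is told each configuration's entry rung, the guarantee of Theorem 4.4 can be achieved without coins.*

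**Proof:** In Algorithm 1, set $u:=r$ at the entry rung and treat every later coin as tails. Consider the bracket with $s=\lfloor\log y\rfloor$. All of its entrants are young throughout, so by (7) a low configuration stays low. If the bracket contains an anchor, then at each rung its best-ranked configuration is low and survives. Its winner is therefore low.

Given Definition 4.1(a), the bracket lacks an anchor with probability at most $e^{-y/(4n)}$, which is at most $\zeta/(4k^2)$ by (9). The rest of the proof of Theorem 4.4 applies unchanged. ∎

## 7 Conclusions

In the loss-curve model, Hyperband uses one estimate both to choose its current answer and to screen candidates for later answers. With a deterministic evaluator on shared instances, this forces an estimate to rise in separate steps of about $1+\epsilon$, and equation (1) gives the exact cost of those steps. Postponing updates by independent coin tosses removes the polynomial loss.

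We have not optimized the logarithmic factors in Theorem 4.4. It also remains open whether its polynomial dependence on $1/\zeta$ can be made polylogarithmic.
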